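# Worst-case complexity of behavioral swing option pricing with stage-dependent volume limits

Claude

*Autonomous unpublished manuscript*

**Abstract** The seller of a swing option seeks the lowest strike price at which the risk caused by the buyer's optimal exercise is acceptable. Gross and Pflug solve this bilevel problem by following a risk neutral buyer through successive exercise regimes. We determine how far this approach, or any other, can be improved when the volume limits may differ between stages. On scenario trees with $N$ nodes, the worst-case number of regimes is $N^{\frac12\log_2N-\log_2\log_2N+O(1)}$. The same formula gives the worst-case number of components of the set of acceptable prices. For a seller with a linear portfolio model and an average value-at-risk constraint, the decision problem is complete for $\beta_2\mathrm P$, the class of problems with certificates of $O(\log^2 I)$ bits on inputs of length $I$. It is therefore solvable in time $I^{O(\log I)}$. Under the exponential time hypothesis it is not NP-hard, and time $I^{o(\log I)}$ does not suffice even to approximate the price within a constant factor. The lower bounds use limits of very different sizes and do not apply to constant limits.

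## 1 Introduction

### 1.1 Swing options and their volume limits

This article concerns the effort needed to price an energy swing option. The holder of such a contract orders energy at a fixed strike price, subject to a local limit at each stage and a global limit on the total.

We allow the local limits to vary over time. This happens when the contract has a seasonal profile. It also happens when a constant power limit is modeled on a grid with unequal steps, such as hours followed by days and months. Varying limits are familiar from the literature on multiple exercise options [2].

### 1.2 The behavioral pricing problem

The strike price determines the buyer's exercise, and the exercise determines the seller's risk. The *behavioral pricing problem* asks for the lowest price at which this risk is acceptable. The seller solves the upper level problem [UL], and the buyer solves the lower level problem [LL].

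### 1.3 Scientific contribution and structure of the article

Behavioral pricing is studied in [3, 13] and by Gross and Pflug [9], whose exact algorithm solves [LL] parametrically in the strike price. They prove finite termination and point out that a parametric linear program can have exponentially many solutions. They also observe that the set of acceptable prices can be disconnected. Their model is written with constant local limits; we let the limits vary and otherwise keep their buyer and seller.

A single price variable does not by itself make a bilevel problem easy: Sugishita and Carvalho [17] prove NP-completeness when the follower solves a general linear program. For parametric shortest paths, the number of regimes lies between $n^{\Omega(\log n)}$ [5, 8, 14] and $n^{\log n+O(1)}$ [10]. For parametric closure problems of bounded treewidth it is polynomial [7]. These upper bounds rest on having few states at a separating vertex or layer. They do not cover [LL], where the cumulative volume at one node has exponentially many candidate values.

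We obtain two results for contracts with stage-dependent limits and a risk neutral buyer.

- **The worst-case number of regimes is determined up to a polynomial factor** (Proposition 5). So is the worst-case number of components of the acceptable set.
- **The decision problem is $\beta_2\mathrm P$-complete** (Proposition 8). Under the exponential time hypothesis, quasi-polynomial time is therefore necessary for every algorithm, whether or not it follows the buyer's response.

Several ideas are borrowed. Halving the instance is Gusfield's strategy [10]. Multiplying the number of regimes with a few copies of a smaller instance goes back to Carstensen [5]. Letting the follower decode digits of one leader variable is used in [17]. The new ingredients are the counting inequality of Proposition 2, the swing contract of Sect. 3.3, and the short certificates of Proposition 6.

Section 2 states the model, Sect. 3 counts regimes, and Sect. 4 classifies the complexity. All logarithms have base 2.

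## 2 The pricing problem with varying limits

### 2.1 Preliminaries: scenario trees

The scenario tree is given explicitly. It has $N$ nodes, all leaves are at stage $T$, and node $n$ has probability $p_n>0$ and spot price $S_n$. The predecessor of $n$ is $n-$, and $\mathcal S$ is the set of scenarios.

Nodes other than leaves are *decision nodes*. The volume $y_n$ ordered at a decision node is delivered at its successors. We write $s_n$ for the conditional mean of their spot prices.

### 2.2 The buyer's problem

Given limits $0\le l_n\le u_n$ and $L\le U$, the buyer solves

$$
V(k)=\max\Big\{\sum_n p_n(s_n-k)y_n:\ l_n\le y_n\le u_n,\ \ L\le\sum_{n\in\sigma}y_n\le U\ \ \forall\sigma\in\mathcal S\Big\}.\tag{1}
$$

The sums run over decision nodes, and we assume feasibility. Our upper bounds allow the limits to depend on the node. In our lower bounds $l_n=L=0$, and $u_n$ depends only on the stage.

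The function $V$ is convex and piecewise linear. Its maximal intervals of linearity are the *regimes*, which are separated by *breakpoints*. A solution that is optimal at an interior point of a regime defines a supporting line of $V$, so it is optimal on the whole closed regime. In particular, the optimal set is constant on the interior of a regime. We use these terms and facts for other parametric linear programs as well.

### 2.3 The seller's problem

The seller chooses portfolio decisions $x$ with $Ax\le b$. The payoff in scenario $\sigma$ is

$$
Y_\sigma=(\Pi x)_\sigma+\sum_{n\in\sigma\setminus\{\mathrm{root}\}}(k-S_n)\,y_{n-}.
$$

It is valued by the average value-at-risk [16],

$$
\mathrm{AV@R}_\alpha(Y)=\max_a\Big\{a-\tfrac1\alpha\,\mathbb E(a-Y)^+\Big\},\qquad 0<\alpha<1,
$$

where the maximum is attained at any $\alpha$-quantile of $Y$.

A price $k\ge0$ is *acceptable* if $\mathrm{AV@R}_\alpha(Y)\ge\rho$ for some feasible $x$ and some optimal solution $y$ of (1). This treatment of ties follows [9]. The behavioral price $k^\star$ is the infimum of the acceptable prices. The *decision problem* asks, for rational data and a bound $K\ge0$, whether some price in $[0,K]$ is acceptable.

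**Proposition 1** *If an acceptable price $k$ is not a breakpoint, then all larger prices up to and including the next breakpoint are acceptable (all larger prices, if there is none). Hence the acceptable set has at most as many components as there are regimes. Acceptability of a given rational price can be tested in polynomial time.*

*Proof* The solution $y$ stays optimal up to the next breakpoint. Since $y\ge0$, the payoff $Y$ is nondecreasing in $k$ for fixed $x$ and $y$. Each component therefore contains a breakpoint or is unbounded.

For fixed $k$, compute $V(k)$ and require the buyer's objective to equal it. Acceptability is then a linear feasibility problem in $x$, $y$ and the auxiliary variables of $\mathrm{AV@R}_\alpha$. □

## 3 The number of exercise regimes

### 3.1 A counting inequality

A *tree program* has one variable $c_v$ for each vertex of a tree $G$. Each variable, and each difference $c_v-c_w$ along an edge, is restricted to a compact interval. The feasible set is assumed nonempty, and the value is

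$$
\varphi(k)=\max_c\ (a-kq)\cdot c,\qquad q\ge0.
$$

Problem (1) is a tree program in the cumulative volumes $c_n=c_{n-}+y_n$, after adding the redundant bounds $0\le c_n\le U$. Here $q_n=p_n$ at stage $T-1$ and $q_n=0$ elsewhere.

The feasible set is closed under coordinatewise maxima and minima. This gives the usual monotonicity property [18]:

$$
c\text{ optimal at }k,\quad c'\text{ optimal at }k'\ge k\quad\Longrightarrow\quad c\vee c'\text{ optimal at }k.\tag{2}
$$

Indeed, let $\delta=(c'-c)^+$. Feasibility of $c'-\delta$ gives $(a-k'q)\cdot\delta\ge0$. Hence $(a-kq)\cdot\delta\ge0$, and $c+\delta$ is optimal at $k$.

Root $G$ at any vertex $v$, regardless of the direction of time. Let $G_w$ consist of $w$ and its descendants. Restricting the objective and the constraints to $G_w$, and dropping the edge above $w$, gives a tree program with value $\varphi_w$. For an open interval $J$, let $Q_J(G)$ be one plus the number of breakpoints of $\varphi$ in $J$. Define $Q_J(G_w)$ likewise.

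**Proposition 2** *For a tree program on $n$ vertices, any root $v$ and any open interval $J$,*

$$
Q_J(G)\le n+1+2\sum_{w\ne v}Q_J(G_w).\tag{3}
$$

*Proof* Let $f_w(z,k)$ be the value on $G_w$ under the condition $c_w=z$. For $w\ne v$, let $[l,u]$ be the range allowed for $c_w$ minus the variable of its parent, and put

$$
g_w(z,k)=\max\{f_w(z',k):\ l\le z'-z\le u\}.
$$

On its domain, $f_w$ equals $(a_w-kq_w)z$ plus the functions $g_{w'}$ of the children $w'$ of $w$. All these functions are concave and piecewise linear in $z$, on compact intervals that do not depend on $k$.

*Step 1: corners.* For such a function $h$, let $h'_-$ and $h'_+$ be the one-sided derivatives in $z$. Set $h'_-=+\infty$ at the left end of the domain and $h'_+=-\infty$ at the right end. Call $z$ a *corner* if $h'_-(z,k)>h'_+(z,k)$.

The graph of $g_w$ arises from that of $f_w$ by shifting the increasing part by $-u$, shifting the decreasing part by $-l$, and joining them horizontally. The corners of $g_w$ are therefore

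$$
z-u\ \text{ for corners $z$ of $f_w$ with }(f_w)'_->0,\qquad z-l\ \text{ for corners $z$ of $f_w$ with }(f_w)'_+<0.\tag{4}
$$

By induction from the leaves, the corners of each function lie in a finite set independent of $k$. The finite one-sided derivatives at a fixed $z$ are thus difference quotients with a fixed step. They are continuous and piecewise linear in $k$. Consequently

$$
E(h,z)=\{k\in J:\ z\text{ is a corner of }h(\cdot,k)\}
$$

is a finite union of open intervals. Write $\#E$ for the number of components of such a set, and let $\Lambda(h)=\sum_z\#E(h,z)$.

*Step 2: counting corners.* An interior corner of a sum of concave functions is exactly a corner of some summand. Hence

$$
\Lambda(f_w)\le2+\sum_{w'\text{ child of }w}\Lambda(g_{w'}).
$$

Let $E^-(z)$ and $E^+(z)$ be the open subsets of $E(f_w,z)$ on which $(f_w)'_->0$ and $(f_w)'_+<0$, respectively. Their union is $E(f_w,z)$. Inclusion–exclusion holds for the numbers of components of finite unions of open intervals, so

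$$
\#E^-(z)+\#E^+(z)=\#E(f_w,z)+\#\big(E^-(z)\cap E^+(z)\big).
$$

The intersection consists of the prices in $J$ at which $z$ is the unique maximizer of $f_w(\cdot,k)$. Each of its components is open, so it meets the interior of a regime of $\varphi_w$. It then contains all of that interior within $J$. These components are disjoint, also for different $z$, so there are at most $Q_J(G_w)$ in total.

By (4), $\Lambda(g_w)\le\Lambda(f_w)+Q_J(G_w)$. Summing over the tree gives

$$
\Lambda(f_v)\le2n+\sum_{w\ne v}Q_J(G_w).\tag{5}
$$

*Step 3: counting breakpoints.* Let $\zeta(k)$ be the largest maximizer of $f_v(\cdot,k)$. It is a corner, so it takes at most $\Lambda(f_v)$ values on $J$. It is constant inside each regime and nonincreasing by (2). Hence at most $\Lambda(f_v)-1$ breakpoints in $J$ separate regimes with different values of $\zeta$.

At any other breakpoint $k$, the adjacent regimes supply optimal solutions $c,c'$ with $c_v=c'_v$ and $q\cdot c\ne q\cdot c'$. Consider the vertices $w$ at which $c$ and $c'$ differ although they agree at all proper ancestors. Their subtrees are disjoint and cover the support of $c-c'$. On one such subtree $G_w$, the restrictions of $c$ and $c'$ therefore have different products with $q$.

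The difference along the edge above $w$ is not the same for $c$ and $c'$. That edge constraint is thus slack at the optimal solution $(c+c')/2$. The restriction of this midpoint must be optimal for $\varphi_w(k)$, since otherwise a small step towards a better solution on $G_w$ would improve it. Hence the restrictions of both $c$ and $c'$ are optimal, and $k$ is a breakpoint of $\varphi_w$.

Altogether,

$$
Q_J(G)\le\Lambda(f_v)+\sum_{w\ne v}\big(Q_J(G_w)-1\big),
$$

and (5) gives (3). □

### 3.2 The upper bound

**Proposition 3** *The number of regimes of (1) is at most*

$$
2N\sum_{0\le i\le\log N}\frac{(4N)^i}{i!\,2^{i(i+1)/2}}\ \le\ N^{\frac12\log N-\log\log N+O(1)}.
$$

*Proof* Let $t(n)$ be the maximum of $Q_{\mathbb R}(G)/n$ over tree programs on $n$ vertices. Root $G$ at a centroid, so that $|G_w|\le n/2$ for $w\ne v$. Distinct subtrees $G_w$ of size $m$ are disjoint, so there are at most $n/m$ of them. Proposition 2 gives

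$$
t(n)\le2+2\sum_{1\le m\le n/2}t(m).
$$

Recursions of this type are known from counting binary partitions [4]. Unrolling it gives $t(n)\le\sum_i2^{i+1}\chi_i$. Here $\chi_i$ counts the sequences of positive integers $n=m_0,m_1,\dots,m_i$ with $m_{h+1}\le m_h/2$. Such sequences exist only if $2^i\le n$.

For $i\ge1$, a sequence is determined by the nonnegative integers $r_h=m_h-2m_{h+1}$ for $1\le h<i$, together with $r_i=m_i-1$. They satisfy $\sum_h2^hr_h\le n-2^i$. The unit cubes $r+[0,1]^i$ therefore lie in the simplex $\{\xi\ge0:\sum_h2^h\xi_h\le2n\}$. Comparing volumes yields

$$
\chi_i\le\frac{(2n)^i}{i!\,2^{i(i+1)/2}},
$$

which also holds for $i=0$. This proves the first bound.

Put $\ell=\log N$. Since $1/i!\le e^\ell\ell^{-i}$, each summand is at most

$$
e^\ell\,2^{\,i(\ell+2-\log\ell)-i^2/2}\le e^\ell\,2^{(\ell+2-\log\ell)^2/2}=2^{\ell^2/2-\ell\log\ell+O(\ell)}.\qquad\square
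$$

### 3.3 A contract whose buyer counts in digits

Fix $d\ge1$ and integers $B_1,\dots,B_d\ge2$. Let $M=B_1\cdots B_d$ and $\omega_i=B_{i+1}\cdots B_d$, so that $\omega_0=M$ and $\omega_d=1$. Define

$$
\lambda_0=\theta_0=1,\qquad\lambda_i=\frac{\lambda_{i-1}}{4B_i},\qquad\theta_i=\theta_{i-1}+2^{-i-1}\lambda_{i-1}.
$$

A *block of level* $0$ is a leaf. A block of level $i\ge1$ consists of two chains of $B_i$ decision nodes with limit $\omega_i$. Each chain is entered with probability $1/2$ and is followed by its own block of level $i-1$.

- In the *idle chain*, $s_n=0$.
- In the *active chain*, the nodes are labelled $r=B_i-1,\dots,0$ in time order. Node $r$ has expected price
$$
w_{i,r}=\theta_{i-1}+2^{1-i}\big(\lambda_{i-1}/2-r\lambda_i\big).
$$

The whole tree is a root with limit $M$ and expected price $\theta_d+2^{-d-1}\lambda_d$, followed by a block of level $d$. All successors of a node $n$ receive the spot price $s_n$. We set $l_n=L=0$ and $U=M$.

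The limits depend only on the stage, the prices $s_n$ lie in $[0,3/2]$, and

$$
N=1+2^d+\sum_{i=1}^d2^{d-i+1}B_i.\tag{6}
$$

The scenario that always takes the active chain is the *main path*.

For a string $j=(j_1,\dots,j_i)$ of digits $0\le j_h<B_h$, put

$$
k_j=1+\sum_{h\le i}j_h\lambda_h,\qquad e_j=M-\sum_{h\le i}j_h\omega_h.
$$

For strings of length $d$, the prices $k_j$ lie in $[1,5/4]$ and increase in lexicographic order. The volumes $e_j$ run through $M,M-1,\dots,1$.

**Proposition 4** *Let $j$ have length $d$ and let $k\in[k_j,k_j+\lambda_d/4]$. Every optimal strategy orders $e_j$ at the root. In the level $i$ chain of the main path, it orders $\omega_i$ at the nodes $r<j_i$ and nothing at the others. In particular, there are at least $M$ regimes.*

*Proof* Fix $k$ and charge the strike price on the total volume at the leaves. Let $W_i(z)$ be the optimal conditional value of a level $i$ block entered with cumulative volume $z$. Thus $W_0(z)=-kz$ for $z\le M$, and $W_0(z)=-\infty$ otherwise.

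Call $\mu$ a *shadow price* of $W$ at $z$ if $W(z')\le W(z)-\mu(z'-z)$ for all $z'$. Shadow prices of two equally likely branches can be averaged. For chains we use the following rule.

> Consider a chain with prices $s_r$ and limits $u_r$, followed by a continuation value $W$. Suppose that each $y_r$ maximizes $(s_r-\mu)y_r$ on $[0,u_r]$, and that $\mu$ is a shadow price of $W$ at $z+\sum y_r$. Then $y$ is optimal when the chain is entered with $z$, and $\mu$ is a shadow price at $z$ of the chain with its continuation. If no $s_r$ equals $\mu$, then $y$ is the only optimum.

The rule follows from the inequality

$$
\sum s_ry'_r+W\Big(z'+\sum y'_r\Big)\le\sum s_ry_r+W\Big(z+\sum y_r\Big)-\mu(z'-z)+\sum(s_r-\mu)(y'_r-y_r).
$$

*Claim.* Let $j$ have length $i$, let $k=k_j+t$ with $0\le t\le\lambda_i/4$, and put $\mu=\theta_i+2^{-i}t$. Then:

(a) $\mu$ is a shadow price of $W_i$ at every $z\in[e_j-\omega_i,e_j]$.

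(b) Every number in $[\mu,\mu+2^{-i}\lambda_i]$ is a shadow price of $W_i$ at $e_j$.

For $i=0$ we have $\mu=k$ and $e_j=M$, so both statements hold.

For $i\ge1$, write $j=(j',j_i)$. Then $k=k_{j'}+t'$ with $t'=j_i\lambda_i+t\le\lambda_{i-1}/4$, so the claim applies to $j'$. Let $z\in[e_j-\omega_i,e_j]$. This interval is contained in $[e_{j'}-\omega_{i-1},e_{j'}]$.

In the idle chain, order nothing. By (a) for $j'$ and the rule, the positive number $\mu'=\theta_{i-1}+2^{1-i}t'$ is a shadow price of the idle branch at $z$.

In the active chain, order $\omega_i$ at the nodes $r<j_i$, order $e_j-z$ at node $j_i$, and order nothing elsewhere. The cumulative volume becomes $e_{j'}$. By (b) for $j'$, all numbers in

$$
\theta_{i-1}+2^{1-i}\,[\lambda_{i-1}/4,\ \lambda_{i-1}]
$$

are shadow prices of $W_{i-1}$ there. This interval contains $[w_{i,j_i},\,w_{i,j_i}+2^{1-i}\lambda_i]$. By the rule, $w_{i,j_i}$ is a shadow price of the active branch at $z$. If $z=e_j$, node $j_i$ orders nothing, and the rule applies to every number in $[w_{i,j_i},\,w_{i,j_i}+2^{1-i}\lambda_i]$.

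Since $(\mu'+w_{i,j_i})/2=\theta_i+2^{-i}t$, averaging the two branches proves the claim.

Now take $i=d$. The expected price at the root lies strictly between $\mu$ and $\mu+2^{-d}\lambda_d$. Both numbers are shadow prices of $W_d$ at $e_j$, so $e_j$ is the unique optimal order at the root.

Suppose the main path enters level $i$ with volume $e_{(j_1,\dots,j_i)}$. The shadow price $w_{i,j_i}+2^{-i}\lambda_i$ differs from all prices in that chain. The stated orders are therefore the only optimal ones, and the chain is left with volume $e_{(j_1,\dots,j_{i-1})}$. Induction along the path gives the asserted strategy.

Finally, each of the $M$ price intervals meets the interior of a regime. These regimes are distinct because the optimal root orders differ. □

### 3.4 The worst case

**Proposition 5** *Consider contracts with stage-dependent limits on trees with at most $N$ nodes. The maximal number of regimes is*

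$$
N^{\frac12\log N-\log\log N+O(1)}.
$$

*For each fixed $\alpha\in(0,1)$, the same formula gives the maximal number of components of the acceptable set. The lower bound on components holds for a seller without a portfolio and with a suitable threshold $\rho$.*

*Proof* The upper bounds are Propositions 3 and 1.

For the lower bounds let $N$ be large, $\ell=\log N$, $d=\lfloor\ell-\log\ell\rfloor-1$ and $B_i=2^i$. By (6), the tree has at most $(d+1)2^{d+1}\le N$ nodes. The number of regimes is at least

$$
M=2^{d(d+1)/2}\ge2^{\ell^2/2-\ell\log\ell-O(\ell)}.
$$

To obtain many components, let $n$ be node $r=0$ of the level $d$ active chain. Change the spot prices at its two successors to $s_n\pm H$. This does not affect the buyer. Take $\Pi=0$ and $\rho=-2M$.

At $k_j$, the seller's payoff is a term of absolute value at most $2M$, plus $Hy_nZ$. Here $Z$ equals $1$ and $-1$ with probability $1/4$ each and vanishes otherwise, so $\mathrm{AV@R}_\alpha(Z)<0$. By Proposition 4, $y_n=0$ if $j_d=0$, and $y_n=1$ otherwise. For large $H$, the price $k_j$ is thus acceptable exactly when $j_d=0$. This gives at least $M/B_d\ge M/N$ components. □

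*Remark 1* In the contract of Sect. 3.3 with $\Pi=0$ and $\rho=0$, no price below $3/2$ is acceptable, because $\mathrm{AV@R}_\alpha(Y)\le\mathbb EY=-V(k)<0$. Started at a price of at most $1$, the exact update rule of [9] therefore passes through at least $M$ regimes.

*Remark 2* Unequal limits are essential. By (2), the greatest optimal vertex is nonincreasing in $k$, and at each breakpoint some scenario total drops. If the local limits are constant and rescaled to $[0,1]$, each total at a vertex is an integer plus $0$, $L$ or $U$; compare the bang-bang property in [1]. There are then only $O(T|\mathcal S|)$ regimes. The limits in Proposition 5 have just $O(\log^2N)$ bits, but their largest ratio is $M$.

## 4 The complexity of behavioral pricing

A language belongs to $\beta_2\mathrm P$ if it has a polynomial time verifier that uses certificates of $O(\log^2I)$ bits on inputs of length $I$ [12, 15]. The exponential time hypothesis (ETH) [11] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

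### 4.1 Short certificates

A breakpoint may have far more than $\log^2N$ binary digits. A bound on the number of breakpoints therefore does not by itself give short certificates. The local form of (3) does.

**Proposition 6** *Every breakpoint of a rational tree program on $n\ge2$ vertices can be recovered in polynomial time from the program and $O(\log^2n)$ further bits. The decision problem belongs to $\beta_2\mathrm P$.*

*Proof* Given $k_0$, the next larger breakpoint can be computed by linear programming. First find an optimal vertex $c$ at $k_0$ that minimizes $q\cdot c$. For $k_0=-\infty$, instead maximize $q\cdot c$ and then $a\cdot c$. Next, maximize $k$ subject to $a-kq$ lying in the normal cone at $c$. Breakpoints are intersections of the objective lines of two vertices, so they have polynomial encoding length.

To describe a breakpoint $k$, root $G$ at a centroid $v$ chosen by a fixed rule. Let $k_0$ be the largest number not exceeding $k$ that is a breakpoint of some $\varphi_w$ with $w\ne v$. Put $k_0=-\infty$ if there is none.

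If $k_0<k$, then $Q_J(G_w)=1$ on $J=(k_0,k)$ for all $w\ne v$, and (3) gives $Q_J(G)\le3n-1$. In all cases, $k$ is reached from $k_0$ by some number $r<3n$ of steps to the next breakpoint of $\varphi$.

The description of $k$ consists of $r$, the vertex $w$ (or a symbol for $-\infty$), and recursively the description of $k_0$ in $G_w$. Each level uses $O(\log n)$ bits and at least halves the tree. Decoding takes $O(n)$ steps in total.

By Proposition 1, if a price in $[0,K]$ is acceptable, then $K$ or a breakpoint in $[0,K]$ is acceptable. The verifier decodes this price, checks its range and tests its acceptability. □

### 4.2 Encoding a circuit

**Proposition 7** *Fix a rational $\alpha\in(0,1)$ and an integer $\Gamma\ge3$. From a Boolean circuit with $d^2$ inputs and $\gamma$ NAND gates one can construct, in time polynomial in $2^d$ and $\gamma$, a pricing instance with stage-dependent integer limits such that:*

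- *$\rho=0$, which is the seller's optimal acceptability without the contract;*
- *some price in $[1,5/4]$ is acceptable if the circuit is satisfiable;*
- *$k^\star=\Gamma$ otherwise.*

*Proof* **The tree.** Start with the contract of Sect. 3.3 for $B_i=B=2^{d+1}$. Put a new root $*$ with limit $1$ and expected price $\Gamma$ in front of it, and set $U=M+1$. The horizon is $T=dB+2$. Call the nodes constructed so far *old*. For old decision nodes, all numbers $p_ns_n$ and $p_nk_j$ are multiples of $1/D$, where $D=2^{2d+1}(4B)^d$.

The node $*$ and the chain nodes $(i,r)$ of the main path are *watched*. For a watched node write $\bar y_n=y_n/u_n$. Put

$$
\varepsilon=\frac{\min(\alpha,1-\alpha)}{8T\Gamma UD},\qquad\pi=2^{-d-1}\varepsilon,\qquad\eta=\frac1{2^{\gamma+3}B},\qquad\tau=\Gamma U,\qquad H=\frac{2\tau}{\pi\eta}.
$$

Give each watched node $n$ two new successors, with conditional probability $\varepsilon$ each and spot prices $s_n\pm H$. Multiply the conditional probabilities of its old successors by $1-2\varepsilon$. This preserves $s_n$.

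Continue each new successor to stage $T$ by an unbranched path with spot prices $-1$. Call the two resulting scenarios $n^\pm$. Each has probability at least $2^{-d}\varepsilon(1-2\varepsilon)^T\ge\pi$.

**The buyer.** For $0\le k\le\Gamma$, an optimal strategy orders nothing on the new paths. Their global constraints then follow from the old ones. The buyer thus faces the old feasible set, with each weight $p_n$ multiplied by a factor in $[1-2\varepsilon T,1]$. Each objective coefficient changes by at most $2\varepsilon T\Gamma p_n$. The value of each feasible strategy changes by at most $2\varepsilon T\Gamma U<1/(2D)$.

For $0\le k<\Gamma$, every optimal strategy has the following three properties.

(B1) *$\bar y_*=1$.* Otherwise raise $y_*$ by a small $\delta$ and lower the first later positive order on each path by $\delta$. This is feasible. The lowered nodes have total probability at most one, so the gain is at least $\delta\big(\Gamma-k-(3/2-k)^+\big)>0$.

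(B2) *If $\bar y_{i,r+1}>0$, then $\bar y_{i,r}=1$.* These two nodes lie in the same old scenarios. Before the change of weights, the coefficient of node $r$ exceeds that of node $r+1$ by at least $1/D$, so it remains larger afterwards. Moving volume from $r+1$ to $r$ would therefore be an improvement.

(B3) *If $k=k_j$, then $\bar y_{i,r}=1$ for $r<j_i$ and $\bar y_{i,r}=0$ otherwise.* For the original weights, this follows from the argument for (B1) and Proposition 4. The vertices of the feasible set are integral, because the constraints are integer bounds on cumulative volumes and their differences. A vertex that is not optimal for the original weights thus loses at least $1/D$, and it cannot become optimal. Every optimal strategy is a convex combination of optimal vertices, so (B3) follows.

**The seller's portfolio.** There is one variable in $[0,1]$ for each watched node and each wire of the circuit. Split the inputs into $d$ groups of $d$. We use a standard linear simulation of gates (cf. [6]) and impose the following constraints.

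1. $x_{i,2h}=x_{i,2h+1}$ for all $i$ and all $0\le h<2^d$.
2. The variable of input $t$ in group $i$ equals $\sum_h(x_{i,2h-1}-x_{i,2h})$. The sum runs over those $1\le h<2^d$ whose $t$-th binary digit is $1$.
3. For a gate with input variables $x',x''$ and output variable $x'''$,
$$
x'''\ge x_*-x',\qquad x'''\ge x_*-x'',\qquad x'''\le2x_*-x'-x''.
$$
4. The variable of the circuit's output equals $x_*$.

The portfolio pays $\tau x_*$ in every scenario, plus $\pm Hu_nx_n$ in scenario $n^\pm$. For $0\le k\le\Gamma$ and an optimal strategy $y$, the seller's payoff is

$$
Y=\tau x_*+Y_0+Z,\qquad|Y_0|\le\tau.
$$

Here $Y_0$ is the sum of $(k-s_n)y_n$ along the scenario. The variable $Z$ equals $\pm Hu_n(x_n-\bar y_n)$ in $n^\pm$ and vanishes elsewhere.

Since $\mathbb P(Z<0)=\mathbb P(Z>0)\le\varepsilon T\le\min(\alpha,1-\alpha)$, zero is an $\alpha$-quantile of $Z$. Hence

$$
\mathrm{AV@R}_\alpha(Z)=-\tfrac1\alpha\,\mathbb E(-Z)^+\le-H\pi\max_{n\text{ watched}}|x_n-\bar y_n|.\tag{7}
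$$

Without the contract we have $y=0$ and $Y_0=0$. By (7), the acceptability is then at most $(\tau-H\pi)x_*\le0$, and $x=0$ attains $0$. This proves the first assertion. It also shows that $k=\Gamma$ is acceptable, since $y=0$ is optimal at that price.

**Satisfiable circuits.** Read the groups of a satisfying input as integers $h_1,\dots,h_d$, and take $k=k_j$ with $j_i=2h_i$. Set $x_n=\bar y_n$ at watched nodes and give each wire its Boolean value. By (B1) and (B3), this choice is feasible. Then $Z=0$ and $Y\ge0$, so $k_j$ is acceptable.

**Acceptable prices below $\Gamma$.** Suppose that $k\in[0,\Gamma)$ is acceptable, with decisions $x$ and $y$. From $0\le2\tau+\mathrm{AV@R}_\alpha(Z)$ and (7) we get $|x_n-\bar y_n|\le\eta$ at all watched nodes. In particular, $x_*\ge1-\eta$ by (B1).

By (B2), each sequence $(\bar y_{i,r})_r$ consists of ones, at most one fractional entry, and zeros, in this order. By constraint 1, the entries $2h$ and $2h+1$ differ by at most $2\eta$. The sequence is therefore entrywise within $2\eta$ of a sequence of $2h_i$ ones followed by zeros, for some $0\le h_i\le2^d$.

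By constraint 2, the input variables of group $i$ are within $3B\eta$ of the binary digits of $h_i\bmod2^d$. Evaluate the circuit on these digits.

Suppose the input variables of a gate are within $e\ge\eta$ of their Boolean values. If one of these values is $0$, constraint 3 gives $x'''\ge1-2e$. If both are $1$, it gives $x'''\le2e$. The error thus at most doubles at each gate.

The output variable is consequently within $3\cdot2^\gamma B\eta=3/8$ of the circuit's value. It also equals $x_*\ge1-\eta>3/8$. The value is therefore $1$, and the circuit is satisfiable. □

### 4.3 The classification

**Proposition 8** *Consider the model of Sect. 2 with stage-dependent limits and any fixed rational $\alpha\in(0,1)$. The decision problem is $\beta_2\mathrm P$-complete under polynomial time many-one reductions, and it is solvable in time $I^{O(\log I)}$.*

*Under ETH it is not NP-hard. Under ETH, moreover, no algorithm with running time $I^{o(\log I)}$ solves it or approximates $k^\star$ within a constant factor.*

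*Proof* Membership is Proposition 6, and trying all certificates gives the running time.

For any language in $\beta_2\mathrm P$ and any input of length $I$, the verifier can be converted in polynomial time into a circuit with $d^2$ free inputs, where $d=O(\log I)$. Proposition 7 with $K=2$ is then a polynomial reduction.

If the problem were NP-hard, 3-SAT would be solvable in quasi-polynomial time, contrary to ETH.

Finally, a 3-SAT formula with $\nu$ variables gives a circuit of size polynomial in $\nu$, with $d=\lceil\sqrt\nu\,\rceil$. The resulting pricing instance has length $I=2^{O(\sqrt\nu)}$. Time $I^{o(\log I)}$ would thus decide the formula in time $2^{o(\nu)}$. For large enough $\Gamma$, any given constant factor approximation distinguishes $k^\star\le5/4$ from $k^\star=\Gamma$. □

### 4.4 Conclusion

With stage-dependent limits, a risk neutral buyer never has exponentially many exercise regimes. The worst case is nevertheless superpolynomial, and Proposition 5 identifies it up to a polynomial factor. Under ETH, abandoning the parametric approach of [9] can improve the worst-case running time $I^{O(\log I)}$ only by a constant factor in the exponent.

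The examples have widely separated volume scales and very narrow price regimes. The reduction also uses large price spikes of both signs and a specially designed seller's portfolio. The results are therefore compatible with the fast convergence reported in [9] for natural gas contracts.
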